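# How far from local equilibrium can a Gibbs sampler stop?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler may need exponential time to mix, but its conditional distributions become accurate much sooner. Existing guarantees of this kind stop the chain at a random time. We determine the worst case at a prescribed time, with no assumption on the target. After $n$ cyclic sweeps over $T$ coordinates, the worst-case squared Hellinger error of the conditionals is $\Theta(T^2D^{3/2}/n)$ if the initial Rényi divergence is at most $D$. If only the initial KL divergence is bounded, by $K$, it is $\Theta(K(T^2/n)^{2/3})$. After $k$ random-scan steps, the rates are $\Theta(D^{3/2}/k)$ and $\Theta(K/k^{2/3})$. All four are polynomially worse than the rates under random stopping. The analysis builds on the treatment of forgetting in continual linear regression by Evron et al. (2022).

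## 1 Introduction

Gibbs samplers are routinely run for far less than their mixing time. Liu et al. (2024) explain why this can still be useful. A reversible chain soon becomes *locally stationary*, and local stationarity suffices for tasks such as weak recovery in stochastic block models. Jayakumar et al. (2024) show that a related property suffices for learning the target from the samples.

The guarantee of Liu et al. holds at a uniformly random time, because it rests on an averaging argument: the chain has a limited amount of entropy to lose. This leaves the last iterate open. Can a sampler save its entropy and spend it just when we stop? How large can the resulting error be, and how does it depend on the order of the updates?

We answer these questions using an idea from continual learning. Evron et al. (2022) study products of orthogonal projections. They show that the *residuals* of the individual projections decay at a universal rate, even when convergence to the limit is arbitrarily slow. Their proof bounds the residuals by the decrease of a potential over one cycle, and that decrease by the movement of the iterate.

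A Gibbs sampler is also a product of orthogonal projections, acting on densities. Their potential, the squared norm, is typically exponential in the dimension here. We carry out the argument with entropy instead, and sharpen it until it is tight.

**Our contributions.**

- **Cyclic scans.** We prove last-iterate bounds for this non-reversible chain, with matching lower bounds in the time, the divergence and the number of coordinates.
- **Random scans.** We prove matching bounds that do not depend on $T$. The upper bounds extend to all lazy reversible chains.
- **The cost of a fixed stopping time.** We show that random stopping gives a polynomial advantage. Under a KL bound, it changes the exponent from $2/3$ to $1$.

| Scan | Random stopping | Last iterate, Rényi $\le D$ | Last iterate, KL $\le K$ |
|---|---|---|---|
| Cyclic, $n$ sweeps | $\le TK/n$ | $\Theta(T^2D^{3/2}/n)$ | $\Theta(K(T^2/n)^{2/3})$ |
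| Random, $k$ steps | $\le K/k$ | $\Theta(D^{3/2}/k)$ | $\Theta(K/k^{2/3})$ |

The theorems specify the parameter ranges of the lower bounds.

## 2 Problem setting

**Motivating example.** A learner receives snapshots of many independent copies of a spin system, all taken at the same time. The system has not mixed, and the learner did not choose the time. She fits a model by predicting each spin from the others. Are the conditionals she estimates those of the equilibrium distribution?

**General setting.** The target is a probability measure $\nu$, equipped with $T\ge2$ measurable statistics $S_1,\dots,S_T$. All spaces are standard Borel. Update $m$ keeps $S_m(x)$ and redraws $x$ from $\nu$ conditioned on that value.

The usual coordinate-wise sampler has $S_m(x)=x_{-m}$. General statistics also cover block updates. They have the same worst case as coordinate-wise updates (Appendix A.2).

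**Notation.** Integrals, inner products and the norm $\|\cdot\|$ refer to $L^2(\nu)$. Densities are taken with respect to $\nu$. For $f\ge0$,
$$\operatorname{Ent}(f)=\int f\log f-\Big(\int f\Big)\log\int f .$$
The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.1 Initial laws

We assume one of the following about the initial density $f_0$.

**Assumption R (Rényi start).** $\log\|f_0\|^2\le D$, where $D\ge2$.

**Assumption K (KL start).** $\operatorname{Ent}(f_0)\le K$, where $K\ge1$.

By Jensen's inequality, Assumption R implies Assumption K with $K=D$. On a finite space, every start satisfies Assumption R with $D=\max\{2,\log(1/\nu_{\min})\}$.

### 2.2 Local error

Let $P_mf=\mathbb E_\nu[f\mid S_m]$. This is an orthogonal projection that preserves positivity and integrals. Update $m$ maps the density $f$ to $P_mf$.

**Definition 1 (Residuals and local error).** For a density $f$,
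$$R_m(f)=\|(I-P_m)\sqrt f\|^2\in[0,1],\qquad F(f)=\frac1T\sum_{m=1}^TR_m(f).$$

Since $\sqrt{P_mf}$ lies in the range of $P_m$ and dominates $P_m\sqrt f$,
$$R_m(f)\le\|\sqrt f-\sqrt{P_mf}\|^2\le2R_m(f).$$
The middle term is the squared Hellinger distance between the current and target conditionals given $S_m$, averaged under the current law. Also, $F(f)$ is the Dirichlet form of the random-scan sampler at $\sqrt f$.

## 3 Residual dynamics

The chain rule, and the standard bound of squared Hellinger distance by KL divergence, give
$$\operatorname{Ent}(f)-\operatorname{Ent}(P_mf)=\int f\log\frac f{P_mf}\ \ge\ \|\sqrt f-\sqrt{P_mf}\|^2 \tag{1}$$
for every $f\ge0$ of finite entropy.

The cyclic scan is $f_t=P_tf_{t-1}$, with the indices of projections read modulo $T$. Define the sweep operator and its entropy decrease by
$$M=P_T\cdots P_1,\qquad \Delta(f)=\operatorname{Ent}(f)-\operatorname{Ent}(Mf).$$
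The next lemma is the entropy version of the first step of Evron et al. (2022).

**Lemma 2.** Every density $f$ of finite entropy satisfies $R_m(f)\le m\,\Delta(f)$.

*Proof.* Start the scan at $f_0=f$. The function $\sqrt{f_m}$ lies in the range of $P_m$. By Cauchy–Schwarz and (1),
$$R_m(f)\le\|\sqrt{f_0}-\sqrt{f_m}\|^2\le m\sum_{t=1}^m\|\sqrt{f_{t-1}}-\sqrt{f_t}\|^2\le m\,\Delta(f).\qquad\blacksquare$$

## 4 Cyclic scans

### 4.1 Warm up: stopping at a random sweep

The decreases telescope. Under Assumption K, Lemma 2 therefore gives
$$\frac1n\sum_{\ell=0}^{n-1}F(M^\ell f_0)\le\frac{TK}n. \tag{2}$$
The summands need not be monotone, so this gives no rate for the last one.

### 4.2 Main result: the last iterate

**Theorem 3 (Cyclic scan, Rényi start).** Under Assumption R, for all $m\in[T]$ and $n\ge1$,
$$R_m(M^nf_0)\le\frac{80\,mT\,D^{3/2}}n,\qquad\text{and hence}\qquad F(M^nf_0)\le\frac{80\,T^2D^{3/2}}n.$$
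Conversely, whenever $D\ge T\ge2$ and $n\ge T^2D^{3/2}$, some instance satisfying Assumption R has
$$F(M^nf_0)\ge c\,\frac{T^2D^{3/2}}n.$$

Compared with (2), fixing the stopping time costs a factor of order $T\sqrt D$.

**Proof sketch for the upper bound.** Let $h=M^nf_0$. By convexity, $\Delta(h)\le\langle h-Mh,\log h\rangle$, and $\log h$ is typically $O(D)$. So we need the law to move by only $O(T\sqrt D/n)$ per sweep.

We run a test function backwards through the scan. The final movement can then be expressed at any earlier sweep, and we average these expressions. Where the density changes little during a sweep, Cauchy–Schwarz gives a product of two telescoping sums: the entropy lost by the density, and the quadratic variation of the test function.

The remaining part of the density has mass $O(TD/n)$, which is too large to discard. Applying the same argument to that part leaves a negligible remainder. Appendix B.1 gives the proof.

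**Proof sketch for the lower bound.** We couple two Gaussian systems. The first is a *clock* that identifies the stopping time to within $n/(T\sqrt D)$ sweeps. The second is a *reservoir* holding entropy of order $D$. Its statistics coincide until the clock approaches the stopping time, so it loses nothing before then.

Near that time, its statistics rotate back and forth in small steps, as in the lower bound of Evron et al. (2022). This produces residuals $T$ times larger than the entropy lost per sweep. Appendix B.2 gives the proof.

### 4.3 Starting from a KL bound

**Theorem 4 (Cyclic scan, KL start).** Under Assumption K, for all $m\in[T]$ and $n\ge1$,
$$R_m(M^nf_0)\le130\,K\,(mT/n)^{2/3}.$$
Conversely, whenever $n\ge T^{7/2}$ and $1\le K\le(n/T^2)^{2/3}$, some instance satisfying Assumption K has $F(M^nf_0)\ge cK(T^2/n)^{2/3}$.

The exponent changes because a KL bound allows a rare event to carry a large divergence. The worst event has divergence $(n/T^2)^{2/3}$, just enough for Theorem 3 to allow constant error. The proof is in Appendix B.3.

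## 5 Random scans

Now each update is chosen uniformly and independently. The state after $k$ steps has density $\bar P^kf_0$, where $\bar P=\frac1T\sum_mP_m$.

**Theorem 5 (Random scan).** For all $T\ge2$ and $k\ge1$,
$$F(\bar P^kf_0)\le\begin{cases}160\,D^{3/2}/k&\text{under Assumption R},\\ 210\,K/k^{2/3}&\text{under Assumption K}.\end{cases}$$
For every $T\ge2$, both bounds are tight up to absolute constants: the first when $k\ge24D^{3/2}$, and the second when $k\ge68$ and $K\le k^{2/3}$.

The upper bounds also hold for $\bar P=(I+Q)/2$, where $Q$ is any $\nu$-reversible Markov kernel and $F(f)=\langle\sqrt f,(I-\bar P)\sqrt f\rangle$.

The proof is in Appendix C.

**Remark 6 (Snapshots).** Jayakumar et al. (2024) learn Ising models from samples of any law $\mu$ for which
$$\tfrac12\sum_{x,y}|\mu(x)\bar P(x,y)-\mu(y)\bar P(y,x)|$$
is small. By Cauchy–Schwarz, this quantity is at most $\sqrt{2F(d\mu/d\nu)}$. Theorem 5 thus bounds it by $\sqrt{320D^{3/2}/k}$ for snapshots taken at any prescribed step $k$.

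## 6 Related work

**Sampling without mixing.** Balasubramanian et al. (2022) introduced averaged stationarity guarantees for non-log-concave sampling. Cheng et al. (2023) derived conditional mixing from such guarantees. Liu et al. (2024) proved local stationarity of reversible chains at a random time, and (2) is the same averaging argument. Chewi and Wibisono (2026) give an averaged guarantee for the proximal sampler, a two-block Gibbs sampler. Stronger conclusions hold under assumptions that force mixing (Ascolani et al., 2024; Blanca and Rafid, 2026).

**Products of projections.** The projection view of Gibbs sampling is classical (see Diaconis et al., 2010). For squared residuals in Hilbert space, Evron et al. (2022) proved a dimension-free $n^{-1/2}$ rate. Swartworth et al. (2023) and Reich and Zalas (2023) improved it to $1/n$. Applied to densities, these bounds carry the factor $\|f_0\|^2=e^D$. Cohen et al. (2014) proved $\|M^n-M^{n+1}\|_{L^p\to L^p}=O(1/n)$ for fixed $1<p<\infty$. Our setting corresponds to $p-1\approx1/D$, where the dependence on $p$ and $T$ is the main issue.

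**Thermodynamic uncertainty relations.** These inequalities limit the precision of a clock by its entropy production (Barato and Seifert, 2015). For time-homogeneous chains in continuous time, Nishiyama and Hasegawa (2025) bound the Fisher information about $t$ by the entropy production divided by $2t^2$. Together with Cauchy–Schwarz, as in Nicholson et al. (2020), this gives a dissipation rate of order at most $D^{3/2}/t$ for reversible continuous-time chains.

That is the closest earlier bound we know, and it motivated Lemma 9. It does not cover the discrete scans studied here. The standard uncertainty relation can fail in discrete time (Shiraishi, 2017) and under periodic driving (Barato and Seifert, 2016), and a cyclic scan has both features.

**Ingredients of the constructions.** Our clock turns by the geometric phase of successive projections in $\mathbb C^2$ (Pancharatnam, 1956). Projections in $\mathbb C^2$ also appear in the analysis of Swartworth et al. (2023). Additive secret sharing (Appendix A.2) and auxiliary-variable representations (Appendix C) are standard devices.

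## 7 Conclusion

A Gibbs sampler becomes locally stationary at every sufficiently late time, whatever its mixing time. We found the worst-case rates for cyclic and random scans under two natural bounds on the start.

Two cases remain open. Our cyclic lower bound needs $D\ge T$, so smaller divergences may permit a better dependence on $T$. Our hard instances also use continuous coordinates, so binary spin systems may admit faster rates.

## Appendix A. Preliminary lemmas

### A.1 Properties of the residuals

**Lemma 7 (Convexity).** If $f=\sum_jw_jf^{(j)}$ is a countable mixture of densities, then $R_m(f)\le\sum_jw_jR_m(f^{(j)})$.

*Proof.* We have $R_m(f)=1-\|P_m\sqrt f\|^2$. Pointwise, $\sqrt f$ is the $\ell^2(w)$ norm of the sequence $(\sqrt{f^{(j)}})_j$. Conditional Jensen's inequality for this norm gives $(P_m\sqrt f)^2\ge\sum_jw_j(P_m\sqrt{f^{(j)}})^2$. Integrate. ∎

**Lemma 8 (Test functions).** Let $f$ be a density. If $P_m\psi=0$, $P_m(\psi^2)=1$ and $\int f\psi^2\le2$, then $R_m(f)\ge\frac16(\int f\psi)^2$.

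*Proof.* Put $g=\sqrt f$ and $\bar g=P_mg$. Then $\int\bar g^2\psi=0$ and $\|\bar g\psi\|=\|\bar g\|\le1$. Hence
$$\Big|\int f\psi\Big|=|\langle g-\bar g,(g+\bar g)\psi\rangle|\le(\sqrt2+1)\sqrt{R_m(f)}.\qquad\blacksquare$$

### A.2 Reduction to coordinate-wise updates

Encode $x,S_1(x),\dots,S_T(x)$ injectively and measurably as points $\sigma_0,\sigma_1,\dots,\sigma_T$ of $\mathbb R/\mathbb Z$. Draw $x\sim\nu$. Independently for each $m\in\{0,\dots,T\}$, draw shares $(U_{m,j})_{j\in[T]\setminus\{m\}}$ uniformly subject to their sum being $\sigma_m$. Let coordinate $j$ of the new state consist of the shares $U_{\cdot,j}$.

The $T$ coordinates together determine $x$. Deleting coordinate $j$ leaves all shares of $\sigma_j$ and removes one share of every other $\sigma_m$. The incomplete sets of shares are jointly uniform, and independent of $x$ and of the shares of $\sigma_j$.

So the law of $x$ given the other coordinates is $\nu(\cdot\mid S_j)$. Resampling coordinate $j$ therefore acts as $P_j$ on functions of $x$. Starting from the density $f_0(x)$, all divergences and residuals are the same as in the original instance.

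## Appendix B. Proofs for cyclic scans (Section 4)

### B.1 Proving the upper bound of Theorem 3

**Lemma 9 (Most of the density moves slowly).** Let $0\le f\in L^2(\nu)$ and let $r\ge1$ be an integer. There is a function $\beta$ with
$$0\le\beta\le M^rf,\qquad\int\beta\le\frac{4T}r\operatorname{Ent}(f),$$
such that every $\varphi\in L^4(\nu)$ satisfies
$$\big|\langle(I-M)(M^rf-\beta),\varphi\rangle\big|\le\frac{3T}r\sqrt{\operatorname{Ent}(f)\,\langle M^rf,\varphi^2\rangle}.$$

*Proof.* Run the scan from $f_0=f$. For $\ell\in[r]$, let $J_\ell=\{(\ell-1)T+1,\dots,\ell T\}$. Define pointwise
$$u_\ell=\max_{t\in J_\ell}\sqrt{f_t},\qquad v_\ell=\min_{t\in J_\ell}\sqrt{f_t},\qquad o_\ell=u_\ell-v_\ell.$$
Cauchy–Schwarz gives $o_\ell^2\le T\sum_{t\in J_\ell}(\sqrt{f_t}-\sqrt{f_{t-1}})^2$. By (1),
$$\sum_{\ell=1}^r\int o_\ell^2\le T\operatorname{Ent}(f). \tag{3}$$

Let $g_\ell=f_{\ell T}\mathbf 1\{u_\ell\le2v_\ell\}$. For $t\in J_\ell$, we claim that
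$$0\le f_{\ell T}-g_\ell\le4o_\ell^2,\qquad|g_\ell-f_t|\le3o_\ell\sqrt{f_t}. \tag{4}$$
Where $u_\ell>2v_\ell$, both claims follow from $g_\ell=0$ and $u_\ell\le2o_\ell$. Elsewhere $g_\ell=f_{\ell T}$, and $|f_{\ell T}-f_t|\le o_\ell(\sqrt{f_{\ell T}}+\sqrt{f_t})\le3o_\ell\sqrt{f_t}$.

Set
$$\beta=\frac1r\sum_{\ell=1}^rM^{r-\ell}(f_{\ell T}-g_\ell),\qquad\text{so that}\qquad M^rf-\beta=\frac1r\sum_{\ell=1}^rM^{r-\ell}g_\ell.$$
Both functions are nonnegative. The bound on $\int\beta$ follows from (3) and (4).

Now define $\varphi_{rT}=\varphi$, $\varphi_{t-1}=P_t\varphi_t$ and $d_t=\varphi_t-\varphi_{t-1}$. Then $\varphi_{\ell T}=(M^*)^{r-\ell}\varphi$. Moreover $\langle f_t,d_t\rangle=0$, because $P_tf_t=f_t$ and $P_td_t=0$. Therefore
$$\langle(I-M)M^{r-\ell}g_\ell,\varphi\rangle=\langle g_\ell,\varphi_{\ell T}-\varphi_{(\ell-1)T}\rangle=\sum_{t\in J_\ell}\langle g_\ell-f_t,d_t\rangle.$$
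Averaging over $\ell$, and using (4) and Cauchy–Schwarz, gives
$$\big|\langle(I-M)(M^rf-\beta),\varphi\rangle\big|\le\frac3r\Big(T\sum_{\ell=1}^r\int o_\ell^2\Big)^{1/2}\Big(\sum_{t=1}^{rT}\langle f_t,d_t^2\rangle\Big)^{1/2}.$$

The first parenthesis is at most $T^2\operatorname{Ent}(f)$ by (3). For the second, $P_t(d_t^2)=P_t(\varphi_t^2)-\varphi_{t-1}^2$, and $P_t$ fixes both $f_t$ and $\varphi_{t-1}^2$. Thus
$$\langle f_t,d_t^2\rangle=\langle f_t,\varphi_t^2\rangle-\langle f_{t-1},\varphi_{t-1}^2\rangle.$$
These terms telescope to at most $\langle M^rf,\varphi^2\rangle$. ∎

**Lemma 10 (Entropy decrease at the last iterate).** Under Assumption R, if $n\ge9TD^{3/2}$, then $\Delta(M^nf_0)\le80\,TD^{3/2}/n$.

*Proof.* Let $r=\lfloor n/2\rfloor$. Since $n\ge50$, we have $r\ge0.49n$. Put $f=M^{n-2r}f_0$ and $h=M^{2r}f$. Both have squared norm at most $e^D$. Define
$$\xi=\frac{TD^{3/2}}r\le\frac14,\qquad\varepsilon=\frac{4TD}r=\frac{4\xi}{\sqrt D}\le1,\qquad\Lambda=\log\frac1\varepsilon.$$

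*Step 1: applying Lemma 9 twice.* Applying it to $f$ gives $\beta_1\le M^rf$, of mass $y\le\varepsilon$. By Jensen's inequality,
$$\operatorname{Ent}(\beta_1)\le y\log\frac{\|\beta_1\|^2}{y^2}\le y\Big(D+2\log\frac1y\Big)\le\varepsilon(D+2\Lambda)\le D.$$
The last two steps hold because $y(D+2\log(1/y))$ increases on $(0,1]$ when $D\ge2$. If $y=0$, the resulting bound is trivial.

Applying Lemma 9 to $\beta_1$ gives $\beta_2$ with
$$0\le\beta_2\le M^r\beta_1\le h,\qquad\int\beta_2\le\varepsilon^2(1+2\Lambda/D). \tag{5}$$
Write $h-\beta_2=M^r(M^rf-\beta_1)+(M^r\beta_1-\beta_2)$. For the first term, use the test function $(M^*)^r\varphi$, whose square is at most $(M^*)^r(\varphi^2)$. For the second, use $\varphi$. This yields
$$|\langle(I-M)(h-\beta_2),\varphi\rangle|\le\frac{6T}r\sqrt{D\,\langle h,\varphi^2\rangle}\qquad\text{for all }\varphi\in L^4(\nu). \tag{6}$$

*Step 2: from decrease to movement.* For $s,s'\ge0$ and $\eta>0$,
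$$s\log s-s'\log s'\le(s-s')\big(1+\log\max\{s,\eta\}\big)+\eta.$$
For $s\ge\eta$, this follows from convexity. For $s<\eta$, combine $s\log s\le s(1+\log\eta)$ with the tangent bound $s'\log s'\ge s'(1+\log\eta)-\eta$.

Take $\eta=\varepsilon^2$ and $\varphi=\log\max\{h,\varepsilon^2\}\in L^4(\nu)$. Since $\int h=\int Mh$,
$$\Delta(h)\le\langle(I-M)h,\varphi\rangle+\varepsilon^2. \tag{7}$$

*Step 3: bounding the terms.* On $\{h>0\}$,
$$|\varphi|\le D+\log_+(he^{-D})+\log_+(1/h).$$
Since $(\log_+s)^2\le s$, Minkowski's inequality gives $\langle h,\varphi^2\rangle^{1/2}\le D+2\le2D$. So the right side of (6) is at most $12\xi$.

Next, $-2\Lambda\le\varphi\le D+2\Lambda+\varepsilon^2he^{-D}$. Using $\beta_2\le h$, we obtain
$$\langle(I-M)\beta_2,\varphi\rangle\le(D+4\Lambda)\int\beta_2+\varepsilon^2.$$
Combining this with (5)–(7) and $D\ge2$,
$$\Delta(h)\le12\xi+\varepsilon^2D+\varepsilon^2(2+6\Lambda+4\Lambda^2)\le12\xi+16\xi^2+8\varepsilon\le39\xi.$$
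Here we used $2+6\Lambda+4\Lambda^2\le8e^\Lambda$. Finally, $39/0.49<80$. ∎

Lemmas 2 and 10 prove the upper bound of Theorem 3 for $n\ge9TD^{3/2}$. For smaller $n$, that bound exceeds $1$. ∎

### B.2 Proving the lower bound of Theorem 3

Let $k=nT$ and $a=\sqrt{D/5}$. The hypotheses imply
$$a\ge\sqrt{T/5}\ge\tfrac12,\qquad aT^2/n\le\tfrac14,\qquad a^3T^2/n\le1.$$

The state is $x=(Z_1,Z_2,Y)\in\mathbb C^2\times\mathbb C^2\times\mathbb R^2$. The target $\nu$ is standard Gaussian, with density $e^{-|z|^2}/\pi$ for each complex entry.

**The clock.** Let $\omega=e^{2\pi i/T}$ and $\kappa=|1-\omega|\in[4/T,2\pi/T]$. Put $p_2=1/(k\kappa^2)\le T/(16n)$ and $p_1=p_2/\sqrt T$. For $j=1,2$, define
$$v_{j,m}=\big(\sqrt{1-p_j},\ \sqrt{p_j}\,\omega^{-m}\big),\qquad\lambda_j=v_{j,m}^*v_{j,m-1}=1-p_j(1-\omega).$$
The clock reading and its mean path are
$$z_m(x)=(v_{1,m}^*Z_1,\ v_{2,m}^*Z_2)\in\mathbb C^2,\qquad b_t=a(\lambda_1^t,\lambda_2^t).$$

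**The reservoir.** Let $\alpha=\sqrt{\delta aT^2/n}$, where $\delta\in(0,1]$ is an absolute constant chosen below. Then $\alpha\le1/2$ and $a\alpha\le1$. Define
$$G(z)=\min\{1,(2-|z-b_k|)_+\},\qquad s_m=|\sin(\pi m/T)|,\qquad\theta_m(x)=\alpha s_mG(z_m(x)).$$
With $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=(\sin\theta,-\cos\theta)$, set
$$S_m=\big(z_m,\ Y\cdot e(\theta_m)\big),\qquad\psi_m=Y\cdot e^\perp(\theta_m).$$
All these definitions have period $T$ in $m$.

Under $\nu$, the following are independent standard Gaussians: $z_m$, the components of $Z_j$ orthogonal to $v_{j,m}$, $Y\cdot e(\theta_m)$, and $\psi_m$. Update $m$ therefore redraws the orthogonal components and $\psi_m$. In particular, $P_m\psi_m=0$ and $P_m(\psi_m^2)=1$.

**The start.** Shift $Z_j$ by $av_{j,0}$ and $Y$ by $ae(0)$. Then $\log\|f_0\|^2=2a^2+2a^2+a^2=D$.

**Lemma 11 (The clock is precise).** $\sum_{t=0}^{2k}\exp(-|b_t-b_k|^2/4)\le Cn/a$.

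*Proof.* Let $L_j=nT^{1-j/2}$ for $j=0,1,2$. We first show that, for each such $j$ and all integers $0\le s<t\le2k$,
$$t-s\le L_j\quad\Longrightarrow\quad|b_t-b_s|\ge\frac{a(t-s)}{51L_j}. \tag{8}$$

For $j=1,2$, we have $|\lambda_j|^2=1-p_j(1-p_j)\kappa^2\ge1-1/k$, so $|\lambda_j|^s\ge1/4$. Also $|\lambda_2|\le e^{-1/(4k)}$. Hence
$$|\lambda_2|^s-|\lambda_2|^t\ge\tfrac14\big(1-e^{-(t-s)/(4k)}\big)\ge\frac{t-s}{32k}.$$
This proves (8) for $j=0$.

For $j=1,2$, we have $1/(2\pi L_j)\le|\lambda_j-1|\le1/(4L_j)$. Put $y=(t-s)|\lambda_j-1|\le1/4$. The binomial expansion gives $|\lambda_j^{t-s}-1|\ge y-(e^y-1-y)\ge y/2$. Since $16\pi<51$, (8) follows.

For an integer $\rho\ge1$, let $H_\rho=\{0\le t\le2k:|b_t-b_k|\le\rho\}$. By (8), the part of $H_\rho$ in any interval of length $L_j$ lies in an interval of length $102\rho L_j/a$. For $j\le1$, the latter is covered by $229\rho$ intervals of length $L_{j+1}$, because $\sqrt T/a\le\sqrt5$.

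Starting from two intervals of length $L_0$, we get
$$|H_\rho|\le2(229\rho)^2(102\rho n/a+1)\le C\rho^3n/a.$$
The sum in the lemma is at most $\sum_{\rho\ge1}|H_\rho|e^{-(\rho-1)^2/4}\le Cn/a$. ∎

**The trajectory.** Let $X_t$ be the chain. The pair $(Z_1,Z_2)$ evolves without reference to $Y$. By induction, at time $t$ the vectors $Z_j$ are independent standard Gaussians shifted by $a\lambda_j^tv_{j,t}$. Thus $\zeta_t=z_t(X_t)$ is a standard Gaussian shifted by $b_t$.

Since $\zeta_t=z_t(X_{t-1})$, entry $j$ of $\zeta_t-\zeta_{t-1}$ equals $(v_{j,t}-v_{j,t-1})^*Z_j$ at time $t-1$. This is Gaussian, with variance $p_j\kappa^2\le1/k\le T^{-2}$ and mean of modulus at most $a/(4n)\le1/T$. So
$$\mathbb E|\zeta_t-\zeta_{t-1}|^4\le C/T^4. \tag{9}$$

Let $\vartheta_t=\theta_t(X_t)=\alpha s_tG(\zeta_t)$. Conditional on the whole trajectory of $(Z_1,Z_2)$, induction shows that $Y$ at time $t$ has law
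$$\mathcal N\big(aA_te(\vartheta_t),I\big),\qquad A_t=\prod_{u=1}^t\cos(\vartheta_u-\vartheta_{u-1})\in[0,1]. \tag{10}$$
All angles lie in $[0,\alpha]$. Therefore, for all $m$ and $t$,
$$\mathbb E\,\psi_m(X_t)^2\le1+a^2\alpha^2\le2. \tag{11}$$

**The reservoir stays nearly full.** Let $E_t=\{|\zeta_t-b_k|<2\}$. Markov's inequality and a Gaussian integral give
$$\Pr(E_t)\le e^4\,\mathbb Ee^{-|\zeta_t-b_k|^2}=\tfrac{e^4}4e^{-|b_t-b_k|^2/2}.$$
The function $G$ is $1$-Lipschitz and vanishes where $|z-b_k|\ge2$. Hence
$$|\vartheta_t-\vartheta_{t-1}|\le\alpha\big(\pi/T+|\zeta_t-\zeta_{t-1}|\big)\mathbf 1_{E_t\cup E_{t-1}}.$$
By Cauchy–Schwarz, (9) and Lemma 11, every $t\le2k$ satisfies
$$\mathbb E[1-A_t]\le\frac12\sum_{u=1}^{2k}\mathbb E(\vartheta_u-\vartheta_{u-1})^2\le\frac{C\alpha^2}{T^2}\cdot\frac na=C\delta.$$
Fix $\delta$ so that the right side is at most $e^{-4}/4$.

**The residuals are large.** If $T$ divides $t$, then $\vartheta_t=0$, and (10) gives
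$$\mathbb E\,\psi_m(X_t)=a\,\mathbb E[A_t\sin\theta_m(X_t)]\ge0. \tag{12}$$
Suppose also that $|t-k|\le n/a$, which implies $t\le2k$. Since $|v_{j,m}^*v_{j,0}-1|\le2p_2$, the mean of $z_m(X_t)$ is within $\sqrt2(1/4+2ap_2)\le1$ of $b_k$.

The unit ball around $b_k$ has volume $\pi^2/2$, and the density of $z_m(X_t)$ on it is at least $e^{-4}/\pi^2$. So $\theta_m(X_t)=\alpha s_m$ with probability at least $e^{-4}/2$. It follows that
$$\mathbb E\,\psi_m(X_t)\ge\tfrac14e^{-4}a\sin(\alpha s_m)\ge c\,a\alpha s_m. \tag{13}$$

Apply Lemma 8 at $t=k$, using (11) and (13). Since $\frac1T\sum_ms_m^2=\frac12$,
$$F(f_k)\ge c\,a^2\alpha^2=c\,\delta\,5^{-3/2}\,\frac{T^2D^{3/2}}n.\qquad\blacksquare$$

### B.3 Proving Theorem 4

**Upper bound.** For $j\ge1$, let $B_j=\{e^{j-1}\le1+f_0<e^j\}$ and $w_j=\int_{B_j}f_0$. When $w_j>0$, the density $f_0\mathbf 1_{B_j}/w_j$ is at most $e^j/w_j$. It therefore satisfies Assumption R with $D_j=1+j+\log(1/w_j)$.

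Since $s\log(1+s)\le s\log s+1$, we have $\sum_jjw_j\le K+2$. Gibbs' inequality against the weights $2^{-j}$ gives $\sum_jw_j\log(1/w_j)\le\sum_jjw_j$. Thus $\sum_jw_jD_j\le2K+5\le7K$.

By Lemma 7, Theorem 3 and $\min\{1,y\}\le y^{2/3}$,
$$R_m(M^nf_0)\le\sum_jw_j\min\Big\{1,\frac{80mTD_j^{3/2}}n\Big\}\le7K\Big(\frac{80mT}n\Big)^{2/3}\le130K\Big(\frac{mT}n\Big)^{2/3}.$$

**Lower bound.** Take the instance of Appendix B.2 with $D=(n/T^2)^{2/3}\ge T$. Call its target $\nu'$ and its initial law $\mu'$. Its final local error is at least $c$.

Add a state $*$ at which every statistic takes a new value. With $w=K/(9D)\le1$, use the target $\frac12\nu'+\frac12\delta_*$ and the initial law $w\mu'+(1-w)\delta_*$. The initial KL divergence is at most $wD+\log2\le K$.

The two components never communicate, and $*$ contributes no residual. So the local error is exactly $w$ times the original one, which is at least $cK/(9D)$. ∎

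## Appendix C. Proofs for random scans (Section 5)

### C.1 Proving the upper bounds

Extend the state to $(x,m)$, with $m$ uniform on $[T]$ and independent of $x$ under the target. Use two statistics,
$$S'_1(x,m)=(m,S_m(x)),\qquad S'_2(x,m)=x.$$
For a density $f$ depending only on $x$, we have $P'_2P'_1f=\bar Pf$ and $R'_1(f)=F(f)$.

Apply Theorems 3 and 4 to the first residual of this two-statistic scan after $k$ sweeps. They give $160D^{3/2}/k$ and $130K(2/k)^{2/3}\le210K/k^{2/3}$. Lemma 2 also gives the random-stopping bound $K/k$.

For $\bar P=(I+Q)/2$, use the symmetric target $\nu(dx)Q(x,dx')$. Let $S'_1$ be the unordered pair $\{x,x'\}$, and let $S'_2=x$. Again $P'_2P'_1f=\bar Pf$, and
$$R'_1(f)=\tfrac14\,\mathbb E\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2=\langle\sqrt f,(I-\bar P)\sqrt f\rangle.$$
The same bounds follow. ∎

### C.2 Proving the lower bounds

Let $k\ge24D^{3/2}$ be the number of random steps. Put $q=\lfloor T/2\rfloor/T\in[1/3,1/2]$ and $n=\lceil qk/2\rceil$, so that $4D^{3/2}\le n\le k$.

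Build the instance of Appendix B.2 with two statistics, divergence $D$ and $n$ sweeps. Let $f_t$ denote its cyclic iterates. List each statistic $\lfloor T/2\rfloor$ times. If $T$ is odd, add the identity statistic, whose update does nothing.

The initial density is fixed by $P_2$, and repeating a projection has no effect. Each random step therefore advances the cyclic scan with probability $q$. Hence
$$\bar P^kf_0=\mathbb Ef_N,\qquad N\sim\operatorname{Binomial}(k,q).$$
We have $\Pr(N\text{ is even})=\frac12(1+(1-2q)^k)\ge\frac12$. Also $\mathbb E(N-2n)^2\le2n+4\le3n$, so
$$\Pr(|N-2n|>n/a)\le3a^2/n\le1/4.$$

The integral $\int f_t\psi_1$ is zero for odd $t$, because then $P_1f_t=f_t$. It is nonnegative for even $t$ by (12). By (13), it is at least $ca\alpha$ for even $t$ within $n/a$ of $2n$.

Thus $\int(\bar P^kf_0)\psi_1\ge ca\alpha/4$. Lemma 8 and (11) now give
$$F(\bar P^kf_0)\ge q\,R_1(\bar P^kf_0)\ge c\,D^{3/2}/k.$$

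For the KL bound, take $D=(k/24)^{2/3}$, which is at least $2$ when $k\ge68$. Add an isolated state as in Appendix B.3. The weight $w=K/(9D)$ is at most $1$ because $K\le k^{2/3}$. The resulting local error is at least $cK/k^{2/3}$. ∎
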